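# A Sample-Path Proof of Weak Convergence for Decentralized Multi-Task Q-Learning in POMDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Stanković, Beko and Stanković stated that the fast and slow recursions of their consensus-based Q-learning algorithm, taken separately, converge weakly to mean ordinary differential equations (ODEs). We give a short self-contained proof for finite POMDPs with exact beliefs and integrable rewards. A weighted average of the shared parameters removes the consensus step, and a law of large numbers identifies the limit path by path. Two of the eight original assumptions, including tightness of the iterates, are not needed. The means in the ODEs are read as long-run averages, and at ties of the greedy policy the ODEs are read as differential inclusions. Examples show that the theorem is false without these readings. For Gibbs policies with a locally Lipschitz exponent and filters with a unique steady state, the conclusion is the printed one, strengthened to convergence in probability.**

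## I. Introduction

In the algorithm of Stanković, Beko and Stanković [1], each agent learns a linear approximation of the Q-function of its own partially observable Markov decision process (POMDP). It averages some of its parameters with those of its neighbors. The main result, [1, Theorem 1], identifies the small-step limits on the two time-scales.

The proof in [1] is an outline resting on the theory of Kushner and Yin [2]; see also [3]. That route bounds moments of a consensus remainder, extracts a weak limit, and uses Skorokhod embedding to show that the limit solves a martingale problem. It concludes because a Lipschitz martingale is constant. It also requires continuous updates and convergent conditional means of the noise [3, (A.3), (A.4)]. Neither property follows from the assumptions of [1].

In this paper we prove the averaging properties of the beliefs and the network first, without reference to the iterates. The rest of the argument is deterministic. The contributions are:

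a) one proof for both time-scales and both policy classes, with no martingale problem, Skorokhod embedding or moment estimate for the iterates;

b) removal of assumptions (A6) (tightness of the iterates) and (A8) (nonsingularity and boundedness of the matrices $D^i$) of [1];

c) a precise meaning for the limit ODEs when the filter has several steady states or the greedy policy has ties, with counterexamples to the literal statement in both cases.

Like [1, Theorem 1], our theorem treats the two time-scales separately. It makes no claim about the coupled recursion or about stability.

The ingredients have a long history. The weighted average uses Kolmogorov's absolute probability vectors, as in [2], [4] and, for linear recursions with Markov noise, [5]. The sample-path use of the Arzelà–Ascoli theorem follows Kushner and Clark [6]; see also [7]. Lemma 1 combines Kaijser's equicontinuity estimate for filters [8] with the ergodic argument of Breiman [9] and Jamison [10]. Lemma 2 is the classical contraction estimate, cf. [2, Lemma 2.1]. Differential inclusions are used for constant step sizes in [11] and for greedy Q-learning in [12]. Random mean fields caused by non-ergodic noise are discussed in [13].

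None of these results is assumed below. We use only textbook facts: strong laws of large numbers, martingale convergence, the Arzelà–Ascoli theorem with its tightness criterion, and the portmanteau theorem [14].

## II. Problem Definition

Agent $i\in\{1,\dots,N\}$ follows a stationary behavior policy in a POMDP with finite state, action and observation spaces. The rewards have finite means. At time $t$ the hidden state is $s^i_t$ and the extended observation is $x^i_t=(y^i_t,a^i_t,R^i_{t+1})$. We keep the assumption labels of [1].

(A1) Each state chain is irreducible and aperiodic.

By the strong law for finite chains, with probability one (w.p.1),

$$\frac1n\sum_{t<n}(|R^i_{t+1}|-l)^+\to\rho^i(l)<\infty,\qquad l=0,1,\dots,\tag{1}$$

and $\rho^i(l)\to0$ as $l\to\infty$.

The agent approximates its Q-function by $\theta^{iT}\phi^i(s,a)$. The vector $\theta^i=(\bar\theta^i,\tilde\theta^i)$ has a *shared* block and a *task-specific* block, and $\Theta=(\theta^1,\dots,\theta^N)$. Task $i$ has weight $q^i>0$. The agents communicate over a digraph $\mathcal G$.

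Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the sum of the absolute values of the entries, and $K$ denotes various constants.

## III. HMM Estimation

We drop the index $i$ in this section.

### A. Belief-based Functions

Given $s_t=j$ and the past, let $M_{jk}(x)\,dx$ be the probability that $x_t\in dx$ and $s_{t+1}=k$, where $dx$ is a dominating measure. For an initial state distribution $u$, with expectation $E^u$, put

$$V_t(j,k)=[uM(x_0)\cdots M(x_{t-1})]_j\,M_{jk}(x_t)\sum_lM_{kl}(x_{t+1}).\tag{2}$$

Then $\|V_t\|$ is the density of $(x_0,\dots,x_{t+1})$, and $\xi_t=V_t/\|V_t\|$ is the belief

$$\xi_t(j,k)=P\{s_t=j,\ s_{t+1}=k\mid x_0,\dots,x_{t+1}\}.$$

Formula (7) of [1] is the case $M_{jk}(x)=b_j(x)P_{jk}$. As in [1, (14)], the beliefs are exact.

The *input* of the learning algorithm is $Z_t=(\xi_t,a_t,R_{t+1},U_t)$. The $U_t$ are uniform on $[0,1]$, independent of each other and of all other data. They serve to draw the target action.

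### B. Long-Run Law of the Input

Let $\mathcal C$ consist of the constant 1 and countably many compactly supported Lipschitz functions that are dense among the continuous functions vanishing at infinity. Weak convergence of finite measures on the input space can be tested on $\mathcal C$.

*Lemma 1:* Let (A1) hold. For every initial distribution, the measures $\frac1n\sum_{t<n}\delta_{Z_t}$ converge weakly w.p.1 to a possibly random probability measure $m$. If $F$ is bounded and Lipschitz, and $\frac1n\sum_{t<n}E^uF(Z_t)$ has a limit independent of $u$, then $\int F\,dm$ equals that limit w.p.1.

*Proof:* Fix a bounded Lipschitz $F$ and put $H_k(u)=E^uF(Z_k)$. This is the integral of

$$\|V_k\|\,F(V_k/\|V_k\|,a_k,R_{k+1},U)$$

over $x_0,\dots,x_{k+1}$ and $U$. The integrand is Lipschitz in $V_k$, with a constant $K$ depending only on $F$, because

$$\|V'\|\cdot\Big\|\frac{V}{\|V\|}-\frac{V'}{\|V'\|}\Big\|\le2\|V-V'\|.$$

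Moreover, $V_k$ is linear in $u$, and $\|V_k\|$ integrates to one when $u$ is a point mass. Hence $|H_k(u)-H_k(u')|\le K\|u-u'\|$ for all $k$. By the Arzelà–Ascoli theorem, a subsequence of $\bar H_n=\frac1n\sum_{k<n}H_k$ converges uniformly to some $H$.

Let $\mathcal O_t=\sigma(x_k,U_k:k<t)$, and let $u_t$ be the law of $s_t$ given $\mathcal O_t$. The Markov property gives

$$E\{F(Z_{t+k})\mid\mathcal O_t\}=H_k(u_t).\tag{3}$$

This has two consequences. First, $E\{H_k(u_{t+1})\mid\mathcal O_t\}=H_{k+1}(u_t)$, so

$$\big|E\{\bar H_n(u_{t+1})\mid\mathcal O_t\}-\bar H_n(u_t)\big|\le2\sup|F|/n.$$

Thus $H(u_t)$ is a bounded martingale and has a limit $H_\infty$ w.p.1.

Second, $F(Z_{t+k})-H_k(u_t)$ is a bounded martingale difference along each residue class of $t$ modulo $k+2$. Its time averages therefore vanish w.p.1. Averaging over $k<n$ shows that those of $F(Z_t)-\bar H_n(u_t)$ vanish too. Letting $n\to\infty$ along the subsequence, we find that the time averages of $F(Z_t)$ converge to $H_\infty$.

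Apply this to all $F\in\mathcal C$. The empirical measures are tight by (1), so they converge weakly. In the last assertion, $H$ is the stated constant. ■

We write $E_iF=\int F\,dm^i$. By Lemma 1, this is the steady-state expectation of [1] whenever the steady state does not depend on the initial distribution.

By (1), $E_i|R|\le\rho^i(0)$. Also, under $m^i$ the coordinate $U$ is uniform and independent of the others, because $F(Z_t)$ minus its integral over $U_t$ is a bounded martingale difference.

## IV. Algorithm

### A. Local Updates

For $z=(\xi,a,R,U)$, the target action $\tilde a=\tilde a^i(\theta,z)$ is chosen from the scores

$$Q(a')=\sum_{j,k}\xi(j,k)\,\theta^T\phi^i(k,a').$$

The *greedy* policy takes a maximizer, with a fixed measurable rule for ties. The *Gibbs* policy cuts $[0,1]$ into intervals of lengths proportional to $e^{\kappa(Q(a'))}$ and takes the action whose interval contains $U$. Nothing below changes if a separate action is chosen for each next state $k$.

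Put $\phi_j=\phi^i(j,a)$, $\hat\phi_k=\phi^i(k,\tilde a)$ and $e_{jk}=R+\gamma^i\hat\phi_k^T\theta-\phi_j^T\theta$, where $\gamma^i$ is the discount factor. The update directions for $\theta^i$ and for the auxiliary vector $w^i$ are

$$\begin{aligned}g^i(\theta,w,z)&=\sum_{j,k}\xi(j,k)\,[e_{jk}\phi_j-\gamma^i\hat\phi_k\phi_j^Tw],\\ h^i(\theta,w,z)&=\sum_{j,k}\xi(j,k)\,[e_{jk}-\phi_j^Tw]\,\phi_j.\end{aligned}\tag{4}$$

Let $\bar g^i=E_ig^i$ and $\bar h^i=E_ih^i$. Then $\bar h^i(\theta,w)=\bar h^i(\theta,0)-C^iw$, where $C^i=E_i\sum_{j,k}\xi(j,k)\phi_j\phi_j^T$. By the tower property, (A1) and Lemma 1, $C^i$ is the nonrandom steady-state mean of $\phi^i(s,a)\phi^i(s,a)^T$, as in [1].

(A7) Every $C^i$ is invertible.

Hence $w^{i*}(\theta)=(C^i)^{-1}\bar h^i(\theta,0)$ is the unique zero of $\bar h^i(\theta,\cdot)$, and $|w^{i*}(\theta)|\le K(1+|\theta|)$.

### B. Global Model

Subscripts 1 and 2 denote the shared and task-specific blocks. On the slow time-scale $w^i_t=w^{i*}(\theta^i_t)$, and the algorithm is

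$$\bar\theta^i_{t+1}=\sum_ja^{ij}_t\big[\bar\theta^j_t+\mu f^j_1(\theta^j_t,Z^j_t)\big],\tag{5}$$

$$\tilde\theta^i_{t+1}=\tilde\theta^i_t+\mu f^i_2(\theta^i_t,Z^i_t).\tag{6}$$

Here $A_t=[a^{ij}_t]$ is a random row-stochastic matrix, and

$$f^i_1(\theta,z)=q^ig^i_1(\theta,w^{i*}(\theta),z),\qquad f^i_2(\theta,z)=g^i_2(\theta,w^{i*}(\theta),z).$$

This placement of $q^i$ matches [1, (19), (20)]. Weighting $f_2^i$ as well only multiplies its mean by $q^i$.

On the fast time-scale $\theta^i_t=\theta^i_0$ and $w^i_{t+1}=w^i_t+\nu h^i(\theta^i_0,w^i_t,Z^i_t)$. This is (6) with $w^i$ as the parameter, step $\nu$ and no shared block. In both cases

$$|f^i(\theta,z)|\le K(1+|R|+|\theta|).\tag{7}$$

The mean ODEs of (5), (6) are $\dot{\bar\theta}=\frac1N\sum_iE_if^i_1(\theta^i,\cdot)$ and $\dot{\tilde\theta}^i=E_if^i_2(\theta^i,\cdot)$, where $\theta^i=(\bar\theta,\tilde\theta^i)$. Since $f^i$ may jump, we must say what a solution is.

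Let $[\,\cdot\,]^*$ denote the upper semicontinuous envelope in $(\theta,z)$, with $z$ ranging over the closure of the set of possible inputs. A *generalized solution* is a locally Lipschitz path such that, at almost every time and for all vectors $v$,

$$v^T\dot{\bar\theta}\le\frac1N\sum_iE_i[v^Tf^i_1]^*(\theta^i,\cdot),\qquad v^T\dot{\tilde\theta}^i\le E_i[v^Tf^i_2]^*(\theta^i,\cdot).\tag{8}$$

This is a convex differential inclusion, written through support functions.

Call $\Theta$ *regular* if each $f^i$ is continuous at $(\theta^i,z)$ for $m^i$-almost every $z$. At a regular point the stars can be dropped, and (8) for $\pm v$ is exactly the pair of ODEs.

## V. Convergence Analysis

### A. Consensus Part; Assumptions

Let $\Psi_{t|k}=A_t\cdots A_k$, and let $\{\mathcal F_t\}$ be a filtration such that $\mathcal F_t$ measures $A_k$ for $k<t$.

(A2) The digraph $\mathcal G$ is strongly connected.

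(A3) There are $a_0,p_0>0$ and an integer $t_0$ with the following properties. All diagonal entries and all nonzero entries of $A_t$ are at least $a_0$. For every $t$ and every arc $k\to j$, the probability given $\mathcal F_t$ that $a^{jk}_n>0$ for some $n\in[t,t+t_0]$ is at least $p_0$.

Put $\operatorname{osc}v=\max_iv_i-\min_iv_i$. For a stochastic matrix $A$, let $\beta(A)\in[0,1]$ be Dobrushin's coefficient, the least constant such that $\operatorname{osc}(Av)\le\beta(A)\operatorname{osc}v$ for all $v$. It is submultiplicative, and two entries in one column of $A$ differ by at most $\beta(A)$. If all entries of some column are at least $c$, then $\beta(A)\le1-c$.

*Lemma 2:* Under (A2) and (A3) there is $\alpha\in(0,1)$ such that $E\beta(\Psi_{k+n-1|k})\le K\alpha^n$ for all $k,n$. W.p.1, all rows of $\Psi_{t|k}$ converge as $t\to\infty$ to one probability vector $\psi_k$, and

$$\psi_k=\psi_{k+1}A_k.\tag{9}$$

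*Proof:* Fix a walk with $r\ge1$ arcs that starts at node 1 and visits every node (the case $N=1$ is trivial). Split a block of $b=r(t_0+1)$ steps into $r$ equal windows. Given the past of the block, with probability at least $p_0^r$ the $l$-th arc is used in the $l$-th window for every $l$.

On this event the positive diagonals make every entry in the first column of the block product at least $a_0^b$. The conditional mean of $\beta$ for the block is therefore at most $1-p_0^ra_0^b$. Multiplying over blocks gives the bound.

In each column of $\Psi_{t|k}$ the minimum is nondecreasing in $t$ and the maximum is nonincreasing. Their gap tends to zero in mean, hence w.p.1. Finally, (9) is the limit of $\Psi_{t|k}=\Psi_{t|k+1}A_k$. ■

(A4) For each $i$, $E\big|E\{\psi^i_t\mid\mathcal F_k\}-1/N\big|\to0$ as $t-k\to\infty$.

(A5) The sequence $\{A_t\}$ is independent of the inputs.

The value $1/N$ in (A4) is the normalization adopted in [1].

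*Lemma 3:* Let (A1)–(A5) hold, and let $(c_t,\bar c)$ be either $(\psi^i_t,1/N)$ or $(1,1)$. Every sequence $\mu\to0$ has a subsequence along which, w.p.1,

$$\limsup\ \mu\sum_{\sigma\le t\mu<\tau}c_tG(Z^i_t)\le\bar c\,(\tau-\sigma)\,E_iG\tag{10}$$

simultaneously for all $i$, all rational $0\le\sigma<\tau$ and all upper semicontinuous $G$ with $|G(z)|/(1+|R|)$ bounded.

*Proof:* Put $\epsilon_t=\psi^i_t-1/N$. By (9), $\psi_k$ is a convex combination of the rows of $\Psi_{k+n-1|k}$. So $\epsilon_k$ is within $\beta(\Psi_{k+n-1|k})$ of $[\Psi_{k+n-1|k}]_{1i}-1/N$, which is $\mathcal F_{k+n}$-measurable and bounded by one. With $n=\lfloor(t-k)/2\rfloor$,

$$|E\epsilon_k\epsilon_t|\le K\alpha^n+E\big|E\{\epsilon_t\mid\mathcal F_{k+n}\}\big|\to0\quad\text{as }t-k\to\infty.$$

For bounded $F$, (A5) now gives

$$E\Big(\frac1n\sum_{t<n}\epsilon_tF(Z^i_t)\Big)^2\le\frac{\sup F^2}{n^2}\sum_{k,t<n}|E\epsilon_k\epsilon_t|\to0.$$

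Together with Lemma 1, this shows that

$$\mu\sum_{\sigma\le t\mu<\tau}c_tF(Z^i_t)\to\bar c\,(\tau-\sigma)E_iF\quad\text{in probability},\qquad F\in\mathcal C.$$

Choose a diagonal subsequence along which these countably many limits hold w.p.1. Along it, the measures $\mu\sum_{\sigma\le t\mu<\tau}c_t\delta_{Z^i_t}$ converge weakly to $\bar c(\tau-\sigma)m^i$. For $G$ bounded above, (10) is then the portmanteau inequality.

If $|G|\le K(1+|R|)$, use

$$G\le\min\{G,K(1+l)\}+K(|R|-l)^+.$$

By (1) the last term contributes at most $K\tau\rho^i(l)$, which vanishes as $l\to\infty$. ■

### B. Convergence Proof

We say that a family of processes *converges to the solutions* of an initial value problem if, for every sequence of step sizes tending to zero:

1) the processes are tight in $D[0,\infty)$;

2) along some subsequence, w.p.1, the paths are relatively compact for locally uniform convergence, and all their limit points are generalized solutions.

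If the solution is unique, this gives convergence to it in probability, hence weakly. Remark 1 treats weak limits without uniqueness.

*Theorem 1:* In the setting of Sections II–IV, let (A1)–(A5) and (A7) hold. Fix arbitrary initial parameters and initial state distributions.

a) *Fast time-scale.* Let $\theta^i_t=\theta^i_0$ for all $t$, and let $W_t=(w^1_t,\dots,w^N_t)$. As $\nu\to0$, $W^\nu(\tau)=W_{\lfloor\tau/\nu\rfloor}$ converges to the solutions of

$$\dot w^i=\bar h^i(\theta^i_0,w^i),\qquad w^i(0)=w^i_0.\tag{11}$$

b) *Slow time-scale.* Let $w^i_t=w^{i*}(\theta^i_t)$, and let the integers $t_\mu$ satisfy $t_\mu\to\infty$ and $\mu t_\mu\to0$. As $\mu\to0$, $\Theta^\mu(\tau)=\Theta_{t_\mu+\lfloor\tau/\mu\rfloor}$ converges to the solutions $\theta^i=(\bar\theta,\tilde\theta^i)$ of

$$\dot{\bar\theta}=\frac1N\sum_iq^i\bar g^i_1(\theta^i,w^{i*}(\theta^i)),\qquad\dot{\tilde\theta}^i=\bar g^i_2(\theta^i,w^{i*}(\theta^i)),\tag{12}$$

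with $\bar\theta(0)=\sum_i\psi^i_0\bar\theta^i_0$ and $\tilde\theta^i(0)=\tilde\theta^i_0$.

c) *Ordinary solutions.* The limits satisfy (11), (12) in the ordinary sense at almost every time at which they are at a regular point. For the greedy policy, a point is regular if for each $i$ the maximizer is unique $m^i$-almost surely. For the Gibbs policy with continuous $\kappa$, every point is regular. If $\kappa$ is locally Lipschitz, the solutions are also unique.

*Proof:* We treat (5), (6) using only the bound (7) on $f^i$. Part a) is the case with no shared block, in which Step 2 and the shift $t_\mu$ are not needed.

Put $r_t=1+\sum_i|R^i_{t+1}|$, $S_n=\sum_{t<n}r_t$ and $k(t)=t-\lceil\sqrt t\,\rceil$. W.p.1, $S_n/n$ has a finite limit $\bar r$, by (1). Also $\beta(\Psi_{t-1|k(t)})\to0$ w.p.1, since the means are summable by Lemma 2.

Fix such a sample point and a horizon $T$, and consider $t\le T/\mu$. Below, $L$ denotes finite numbers that may depend on the sample point and on $T$, but not on $\mu$ or $t$.

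*Step 1: The iterates are bounded.* A stochastic matrix does not increase the maximum norm. So (7) gives $|\Theta_{t+1}|\le(1+K\mu)|\Theta_t|+K\mu r_t$. Since $\mu S_t\le T\sup_nS_n/n$,

$$|\Theta_t|\le e^{KT}(|\Theta_0|+K\mu S_t)\le L,\qquad|f^i(\theta^i_t,Z^i_t)|\le Lr_t.\tag{13}$$

*Step 2: The agents agree.* Iterate (5) from $k=k(t)$ to $t\ge1$. The shared blocks at time $t$ equal $\Psi_{t-1|k}$ applied to those at time $k$, up to an error of at most $L\mu(S_t-S_k)$. As $\mu\le T/t$,

$$\max_{i,j}|\bar\theta^i_t-\bar\theta^j_t|\le L\Big[\beta(\Psi_{t-1|k(t)})+\frac{S_t-S_{k(t)}}t\Big]=:\eta_t.\tag{14}$$

The sequence $\eta_t$ does not depend on $\mu$, and it tends to zero because $k(t)/t\to1$.

*Step 3: The paths are compact.* Let $\hat\theta_t=\sum_i\psi^i_t\bar\theta^i_t$. By (9), the consensus step drops out exactly:

$$\hat\theta_{t+1}=\hat\theta_t+\mu\sum_i\psi^i_tf^i_1(\theta^i_t,Z^i_t).\tag{15}$$

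The weights $\psi_t$ depend on future matrices, which does no harm in a pathwise argument.

Let $Y_t$ be $\Theta_t$ with every shared block replaced by $\hat\theta_t$. Then $|Y_t-\Theta_t|\le\eta_t$. Since $\max_{t\le T/\mu}\mu|S_t-\bar rt|\to0$, relations (6), (13) and (15) give

$$|Y_t-Y_k|\le L\mu|t-k|+o(1),\tag{16}$$

uniformly in $k,t\le T/\mu$ as $\mu\to0$.

Because $t_\mu\to\infty$ and $\mu t_\mu\to0$, and $T$ is arbitrary, $\Theta^\mu(\tau)-Y_{\lceil\tau/\mu\rceil}\to0$ locally uniformly. Hence, w.p.1, $\Theta^\mu(0)\to Y_0$ and

$$|\Theta^\mu(\tau)-\Theta^\mu(\sigma)|\le L|\tau-\sigma|+o(1)$$

uniformly on bounded intervals. The modulus of continuity criterion gives tightness, and the Arzelà–Ascoli theorem gives relative compactness of the paths. Every limit path is locally Lipschitz, starts at $Y_0$, and has equal shared blocks.

*Step 4: The limits solve the ODEs.* Pass to the subsequence of Lemma 3 and take a sample point at which (10) also holds. Let $\Theta(\cdot)$ be a limit path, differentiable at $s>0$. Fix $v$ and $\varepsilon>0$, and define

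$$G^i_\varepsilon(z)=\max_{|\theta-\theta^i(s)|\le\varepsilon}[v^Tf^i_1]^*(\theta,z).$$

This function is upper semicontinuous, and by (7) it has the growth required in Lemma 3.

Take rationals $0<\sigma<s<\tau$ close enough to $s$. For small $\mu$ along the sequence defining the limit path, $|\theta^i_t-\theta^i(s)|\le\varepsilon$ whenever $\sigma\le t\mu<\tau$. Summing (15) and applying (10),

$$v^T[\bar\theta(\tau)-\bar\theta(\sigma)]\le\limsup\sum_i\mu\sum_{\sigma\le t\mu<\tau}\psi^i_tG^i_\varepsilon(Z^i_t)\le\frac{\tau-\sigma}N\sum_iE_iG^i_\varepsilon.$$

Divide by $\tau-\sigma$ and let $\sigma\uparrow s$, $\tau\downarrow s$. Then let $\varepsilon\downarrow0$, so that $G^i_\varepsilon$ decreases to $[v^Tf^i_1]^*(\theta^i(s),\cdot)$. Monotone convergence gives the first inequality in (8). The same argument for (6), with $c_t=1$, gives the second. This proves a) and b).

For c), the first assertion was noted after (8). Suppose that $\tilde a^i$ is constant near $(\theta,z)$ for $m^i$-almost every $z$. Dominated convergence makes $w^{i*}$ continuous at $\theta$, so $f^i$ is continuous at these $(\theta,z)$ on either time-scale.

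A unique greedy maximizer is locally constant. For continuous $\kappa$, so is the Gibbs action, unless $U$ is an endpoint of one of the intervals. That event has $m^i$-measure zero.

Finally, integrating out $U$ expresses $\bar g^i$ and $\bar h^i$ as means of Gibbs probabilities times affine functions of $(\theta,w)$. If $\kappa$ is locally Lipschitz, so are $\bar g^i$, $\bar h^i$ and $w^{i*}$, and the solutions are unique. ■

*Remark 1:* If the $m^i$ are nonrandom, every weak limit is w.p.1 a generalized solution. Indeed, the distance to the set of generalized solutions tends to zero in probability, and this set is closed. To see closedness, note that (7) bounds the derivatives locally. The right sides of (8) are upper semicontinuous in $\Theta$, so by Fatou's lemma the integrated form of (8) survives locally uniform limits.

*Remark 2:* The condition $\mu t_\mu\to0$ is weaker than the condition $\mu^{1/2}t_\mu\to0$ of [1]. The condition $t_\mu\to\infty$ is implicit in [1] and explicit in [3]. It skips the initial disagreement. It can be dropped if the agents start in agreement, since their disagreement is then $O(\mu)$ for each fixed $t$.

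*Remark 3:* Assumption (A1) does not give the filter a unique steady state [8], [15]. Even so, $m^i$ is nonrandom if the chain starts from its invariant distribution. In that case let $\xi^\circ_t$ be the belief given the infinite past. Stationarity and martingale convergence give $E\|\xi_t-\xi^\circ_t\|\to0$, and Birkhoff's theorem applies to the inputs built from $\xi^\circ_t$.

*Remark 4:* The proof uses the beliefs only through (A5) and their long-run law. It therefore also covers on-line identification, provided that the error in the beliefs tends to zero w.p.1.

## VI. Examples

These examples show why Theorem 1 is phrased with long-run averages and generalized solutions. In each, $N=1$, $q^1=1$, $\gamma=1/2$, the parameter is scalar and the target policy is greedy. Write $B$ for the long-run mean of $\sum_{j,k}\xi(j,k)\hat\phi_k\phi_j$, and $D=C-\gamma B$.

All eight assumptions of [1] hold for the recursions considered. In particular, their iterates are bounded for small steps, and $D$ is bounded and nonzero.

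*Example 1 (the slow limit need not be an ordinary solution).* Take one state, two actions with features 1 and 4, and reward 1. The behavior policy always takes the first action, and ties go to the second. Then $C=1$, with $D=-1$ for $\theta\ge0$ and $D=1/2$ for $\theta<0$. The slow recursion is deterministic, with direction

$$D(1-D\theta)=\begin{cases}-1-\theta,&\theta\ge0,\\ \tfrac12-\tfrac14\theta,&\theta<0.\end{cases}$$

If $\theta_0=0$ and $\mu\le1$, induction gives $|\theta_t|\le\mu$. The limit is identically zero, although the ODE prescribes $\dot\theta=-1$ there.

In the next two examples the rewards are zero, $\theta_0=1$, the features take the values 1 and 2, and $C=5/2$. The fast limit solves $\dot w=B/2-\frac52(1+w)$.

*Example 2 (at a tie, the steady state does not determine the fast limit).* Take states and actions in $\{1,2\}$, a constant observation, and $\phi(s,a)=1+\mathbf 1\{s=a\}$. The state stays unchanged with probability $3/4$, and the behavior action is always 1.

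The belief has the same limit for every initial distribution. For a nonuniform initial distribution, however, the greedy action is forever the initially more probable state. This gives $B=19/8$ if that state is 1, and $B=17/8$ if it is 2.

*Example 3 (the mean field can be random).* This adapts the standard example of a filter that does not forget its initial condition [15, Example 3.3]. The state is $(c_t,e_t)\in\{0,1\}^2$. The $c_t$ are independent fair bits and are observed, while $e_{t+1}=e_t+c_t\pmod 2$ is hidden. The behavior action is an independent fair bit, and $\phi((c,e),a)=1+\mathbf 1\{e=a\}$.

Let $p=P\{e_0=0\mid c_0\}$ equal 1 if $c_0=0$ and $2/3$ if $c_0=1$. Later observations say nothing about $e_0$, so the likelier value of $e_t$ always has conditional probability $p$. There are no ties, and $B=\frac32(1+p)$ equals $3$ or $5/2$, each with probability $1/2$. Thus no nonrandom $\bar h$ describes the limit.
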